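# Nearly linear dimension dependence of the restarted Nelder–Mead method with reflection parameter above one

Claude

*Autonomous unpublished manuscript*

We study the Nelder–Mead method with reflection parameter $\alpha>1$ and expansion parameter $1<\beta<2-1/\alpha$ on functions of $n$ variables with a Lipschitz gradient. From a suitably small simplex that is well spread along the gradient, the method achieves a fixed fraction of the decrease guaranteed by a gradient step in $O(n\log n)$ evaluations. For fixed $\alpha\le1$, the same decrease takes at least order $n^2\log n$ iterations on a linear function. With the former parameters, scheduled restarts from small regular simplices in two orientations find an $\varepsilon$-stationary point of any such function that is bounded below in $O(n\log n\cdot\varepsilon^{-2})$ evaluations.

*Keywords:* Nelder–Mead method; Effect of dimensionality; Restart; Worst-case complexity

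*AMS Subject Classification:* 90C56; 90C30; 65K05

## 1. Introduction

This paper concerns the problem

$$\min_{\mathbf x\in\mathbb R^n} f(\mathbf x),\tag{1}$$

where $\nabla f$ is Lipschitz continuous with constant $L$ but only values of $f$ can be computed.

The simplex method of Nelder and Mead [12] is a standard tool for problem (1). Its best known convergence theorems are confined to one and two dimensions [9,10], and McKinnon [11] shows that it can converge to a nonstationary point. In experiments it slows down badly as $n$ grows [18,21].

Han and Neumann [5] analyze this slowdown on $\mathbf x^{\mathrm T}\mathbf x$, assuming that one vertex is the minimizer and the others are replaced in cyclic order. They close by asking for methods that keep the merits of the Nelder–Mead method, converge, and remain efficient in high dimensions. Gao and Han [3] obtain numerical improvements by making the expansion, contraction and shrink parameters depend on $n$. They leave the reflection parameter at $\alpha=1$. A larger value was suggested, on experimental grounds, by Parkinson and Hutchinson [13].

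Convergent variants have been built by adding sufficient decrease tests and controls on the shape of the simplex [14,19]. Kelley [8] restarts the method when a decrease test fails, without a guarantee that the restart succeeds. The closest complexity result is that of Cao *et al.* [2], whose simplex is kept regular by allowing only isometric reflections and shrinks. They prove bounds of $O(n^3\varepsilon^{-2})$ in general and $O(n^2\log(1/\varepsilon))$ under strong convexity. For deterministic directional direct search, the classical bound is $O(n^2\varepsilon^{-2})$ [20].

We show that the Nelder–Mead iteration itself can be efficient in high dimensions, and that its behavior changes abruptly at $\alpha=1$. Let $\mathbf g$ be the gradient at the starting point.

- Let $\alpha>1$ and let the expansion parameter satisfy $1<\beta<2-1/\alpha$. Suppose that the initial simplex is well spread along $\mathbf g$, and is smaller than $\|\mathbf g\|/L$ by a suitable power of $n+1$. Then the method reduces $f$ by $c\|\mathbf g\|^2/L$ within $O(n\log n)$ evaluations, with $c$ independent of $n$ (Theorem 3.2). This is optimal up to the logarithm.
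- With these parameters, restarts from small regular simplices in two fixed orientations drive the gradient to zero whenever $f$ is bounded below. If $L$ is known, the cost is $O(n\log n\cdot\varepsilon^{-2})$ evaluations (Theorem 3.10).
- For fixed $\alpha\le1$ and large $n$, the decrease in the first statement takes at least order $n^2\log n$ iterations when $f$ is linear (Theorem 3.11).

Nearly linear dependence on $n$ is known for other kinds of methods, such as random polling [4] and methods that estimate the gradient direction from comparisons [15,17]. The new point is that the Nelder–Mead iteration attains it. No test or safeguard is added within a run, convexity is not needed, and nothing is assumed about which steps occur.

Section 2 recalls the method. Section 3 contains the results and their proofs, and Section 4 discusses their limits.

## 2. The Nelder–Mead simplex method

We use the parameter ranges of ref. [5]: $\alpha>0$ (reflection), $\beta>1$ (expansion), $0<\gamma<1$ (contraction) and $0<\delta<1$ (shrinkage). The standard values are $1,2,\frac12,\frac12$. All simplices are nondegenerate, $\|\cdot\|$ is the Euclidean norm, and $m=n+1$.

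**One iteration on** $S=[\mathbf v_0,\dots,\mathbf v_n]$

1. Label the vertices so that $f(\mathbf v_0)\le\dots\le f(\mathbf v_n)$, breaking ties arbitrarily. Let $\bar{\mathbf v}$ be the mean of $\mathbf v_0,\dots,\mathbf v_{n-1}$, and evaluate $f$ at $\mathbf v_{\rm r}=\bar{\mathbf v}+\alpha(\bar{\mathbf v}-\mathbf v_n)$.
2. If $f(\mathbf v_0)\le f(\mathbf v_{\rm r})<f(\mathbf v_{n-1})$, then $\mathbf v_{\rm r}$ takes the place of $\mathbf v_n$.
3. If $f(\mathbf v_{\rm r})<f(\mathbf v_0)$, also evaluate $f$ at $\mathbf v_{\rm e}=\bar{\mathbf v}+\alpha\beta(\bar{\mathbf v}-\mathbf v_n)$. The better of $\mathbf v_{\rm r}$ and $\mathbf v_{\rm e}$ takes the place of $\mathbf v_n$.
4. Otherwise contract or shrink as usual [5,10], keeping $\mathbf v_0$.

The details of step 4 and the values of $\gamma$ and $\delta$ play no role below. Except in Section 3.6, we assume

$$\alpha>1,\qquad 1<\beta<2-\frac1\alpha.\tag{2}$$

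An example is $\alpha=2$, $\beta=5/4$.

## 3. The effect of the reflection parameter

**Definition 3.1.** Let $\hat{\mathbf v}$ be the mean of all vertices of $S$. The *size* of $S$ is

$$s(S)=\max_{\|\mathbf e\|=1}\Big(\frac1m\sum_{i=0}^n\big(\mathbf e^{\mathrm T}(\mathbf v_i-\hat{\mathbf v})\big)^2\Big)^{1/2}.$$

We call $S$ *$\theta$-spread along* $\mathbf g\ne\mathbf 0$ if

$$\frac1m\sum_{i=0}^n|\mathbf g^{\mathrm T}(\mathbf v_i-\hat{\mathbf v})|\ge\theta\,s(S)\|\mathbf g\|.$$

A randomly rotated regular simplex is $\frac12$-spread along a given vector with probability at least $\frac12$; see Lemma 3.9.

**Theorem 3.2.** *Assume (2) and let $0<\theta\le1$. There are positive constants $c_0$, $C_0$ and $p$, depending only on $\alpha,\beta,\theta$, with the following property. Let $\nabla f$ be $L$-Lipschitz on $\mathbb R^n$, let $\mathbf x_0$ be a vertex of $S_0$, and let $S_0$ be $\theta$-spread along $\mathbf g=\nabla f(\mathbf x_0)\neq\mathbf 0$. If*

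$$m^p\,s(S_0)\le t\le\|\mathbf g\|/L,\tag{3}$$

*then the Nelder–Mead method started from $S_0$ produces a vertex $\mathbf v$ with*

$$f(\mathbf v)\le f(\mathbf x_0)-c_0\,t\,\|\mathbf g\|\tag{4}$$

*within $C_0\,n\log(t/s(S_0))$ function evaluations.*

When both inequalities in (3) are equalities, the decrease is $c_0\|\mathbf g\|^2/L$ and the cost is $C_0p\,n\log m$. No deterministic method that uses function values can guarantee any decrease with $n-1$ evaluations. Indeed, run it from $\mathbf 0$ on $\frac L2\|\mathbf x\|^2$, and then add a term $\mathbf g^{\mathrm T}\mathbf x$ that vanishes at the points it queried.

The proof has two main parts. First, the mean progress along $-\mathbf g$ grows geometrically. Second, the simplex does not grow faster in any other direction. It becomes a long needle, and we need the cosine between this needle and $-\mathbf g$ to be bounded below independently of $n$. The vertices need not be replaced cyclically, so the characteristic polynomials of refs. [5,6] do not apply. We use two quantities that do not depend on the order of the vertices.

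### 3.1 Recurrence formulas

A *step with factor $\tau$* replaces a vertex $\mathbf v$ by $\mathbf v^+=\bar{\mathbf v}+\tau(\bar{\mathbf v}-\mathbf v)$, where $\bar{\mathbf v}$ is the mean of the other vertices. For an affine function $Z$, we write $z_i,z,\bar z,z^+$ for its values at $\mathbf v_i,\mathbf v,\bar{\mathbf v},\mathbf v^+$, and similarly for other letters.

Let $V$ be the sum of the squared deviations of the $z_i$ from their mean. It equals the corresponding sum for the $n$ retained vertices plus $\frac nm(\bar z-z)^2$. Hence a step changes it to

$$V^+=V+(\tau^2-1)\frac nm(\bar z-z)^2.\tag{5}$$

This is identity (24) of Han and Neumann [5] in different notation. For $\tau>1$ it shows that $V$ cannot decrease. The following weighted version can be monotone in the opposite direction.

**Lemma 3.3.** *Let $Z$ and $H$ be affine functions, with $H>0$ at every vertex, and put*

$$\chi=\min_{\lambda\in\mathbb R}\sum_{i=0}^n\frac{(z_i-\lambda h_i)^2}{h_i}.$$

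*A step with factor $\tau>1$ does not increase $\chi$ if*

$$(\tau-1)h\le\Big(1+\frac\tau m\Big)(\bar h-h).\tag{6}$$

*Proof.* Put $d=\bar h-h$. By (6) we have $d>0$, so $h^+>0$. Subtracting a multiple of $H$ from $Z$ changes $\chi$ neither before nor after the step. We may therefore assume $\bar z=0$, which gives $z^+=-\tau z$.

Now $\chi=\sum z_i^2/h_i-(\sum z_i)^2/\sum h_i$. If $\chi_0$ is the sum of $z_i^2/h_i$ over the retained vertices, then

$$\chi=\chi_0+\frac{n\bar h\,z^2}{h(n\bar h+h)},\qquad \chi^+=\chi_0+\frac{n\bar h\,\tau^2z^2}{h^+(n\bar h+h^+)}.$$

Substituting $h=\bar h-d$ and $h^+=\bar h+\tau d$ gives

$$h^+(n\bar h+h^+)-\tau^2h(n\bar h+h)=(1+\tau)\,\bar h\,\big[(m+\tau)d-m(\tau-1)h\big].$$

The right side is nonnegative by (6). ∎

Until the end of Section 3.4, we translate and rescale so that $S_0$ has mean $\mathbf 0$ and size $1$. Define the *depth* of a point by

$$Y(\mathbf x)=\frac\theta2-\frac{\mathbf g^{\mathrm T}\mathbf x}{\|\mathbf g\|}.$$

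Step $k$ leads from $S_k$ to $S_{k+1}$. Let $M_k$ and $l_k$ be the mean and the least depth of the vertices of $S_k$, so that $M_0=\theta/2$. If step $k$ removes a vertex of depth $y$, and $d=\bar y-y$, then

$$M_k=y+\frac nm\,d,\qquad M_{k+1}=M_k+\frac{1+\tau}m\,d.\tag{7}$$

The next definition describes the method on a function that is almost linear.

**Definition 3.4.** Let $\eta>0$. Step $k$ is *admissible* if $\tau\in\{\alpha,\alpha\beta\}$ and

(a) $y\le l_k+\eta M_k$;

(b) when $\tau=\alpha\beta$, every vertex of $S_k$ has depth at most $\bar y+\alpha d+\eta M_k$.

We put $a=(\alpha-1)/(\alpha+1)$ and $K=1+\alpha\beta$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\alpha,\beta,\theta$, and in particular not on $n$ or $\eta$. We assume $\sqrt\eta\le a/4$, and we shall reduce $\eta$ finitely many times, in terms of $\alpha,\beta,\theta$ only.

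### 3.2 Progress along the gradient

Our second quantity is the unnormalized Gini mean difference of the depths in $S_k$,

$$A_k=\sum_{i<j}|y_i-y_j|.$$

**Lemma 3.5.** *Along any sequence of admissible steps,*

$$A_k\ge(a-\sqrt\eta)\,nmM_k,\qquad d\ge M_k-y\ge\frac a2M_k,\qquad M_{k+1}\ge\Big(1+\frac am\Big)M_k.\tag{8}$$

*Proof.* Since $S_0$ is $\theta$-spread, $A_0\ge\frac m2\sum|y_i-M_0|\ge m^2M_0$.

Suppose that $M_k>0$ and that the first inequality holds at $k$. From $|y_i-y_j|\le(y_i-l_k)+(y_j-l_k)$ we get $A_k\le nm(M_k-l_k)$. With (a), this gives

$$M_k-y\ge(a-\sqrt\eta-\eta)M_k\ge\frac a2M_k.$$

The second and third parts of (8) now follow from (7).

With sums taken over the retained vertices, we have $\sum|y^+-y_j|\ge n\tau d$. By (a), we also have $\sum|y_j-y|\le nd+2n\eta M_k$. Moreover $\tau-1\ge a(1+\tau)$ and $2\eta M_k\le\sqrt\eta\,d$. Therefore

$$A_{k+1}-A_k\ge n(\tau-1)d-2n\eta M_k\ge(a-\sqrt\eta)\,n(1+\tau)d.$$

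By (7), the last expression equals $(a-\sqrt\eta)\,nm(M_{k+1}-M_k)$. This completes the induction. ∎

A finite admissible sequence can always be continued by reflecting a vertex of least depth, so we may take it to be infinite. A vertex created in step $k$ has depth greater than $M_k$. In particular, $l_k$ is nondecreasing.

We divide the sequence into *rounds*. Put $k_0=0$, and let $k_{j+1}$ be the first $k>k_j$ such that step $k$ removes a vertex created in one of the steps $k_j,\dots,k-1$. The steps $k_j,\dots,k_{j+1}-1$ remove distinct vertices of $S_{k_j}$, so there are at most $m$ of them. For an affine function $Z$, let

$$\|Z\|_{1,k}=\frac1m\sum|z_i|,\qquad \|Z\|_{2,k}=\Big(\frac1m\sum z_i^2\Big)^{1/2},$$

where the sums run over the vertices of $S_k$.

**Lemma 3.6.** *Let $q=(1-a/2)^{-1}$, and let $J$ be the least integer with $q^{J-1}\ge2$. For small $\eta$, the following hold.*

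(i) *$M_{k_{j+1}}\ge qM_{k_j}$ for all $j$.*

(ii) *For every affine $Z$ and $k_j\le k\le k_{j+1}$, we have $\|Z\|_{1,k}\le C\|Z\|_{1,k_j}$ and $\|Z\|_{2,k}\le C\|Z\|_{2,k_j}$.*

(iii) *For $k\ge k_J$, we have $l_k\ge M_0$, $d\le2M_k$ and $\|Y\|_{2,k}\le CM_k$. The vertex created in such a step has depth at most $CM_k$.*

(iv) *$M_{k+1}\le CM_k$ for all $k$.*

*Proof.* (i) The vertex removed in step $k_{j+1}$ was created in step $k_j$ or later, so its depth is at least $M_{k_j}$. By (8), its depth is at most $(1-a/2)M_{k_{j+1}}$.

(ii) Let $\Sigma=\sum z_i$. Since $\bar z=(\Sigma-z)/n$, one step gives

$$|\Sigma^+|\le(1+K/n)|\Sigma|+2K|z|,\qquad |z^+|\le K|\Sigma|/n+2K|z|.$$

A round has at most $2n$ steps, and its removed values $z$ belong to distinct vertices of $S_{k_j}$. Hence $|\Sigma|\le e^{2K}(1+2K)m\|Z\|_{1,k_j}$ throughout the round. It follows that $|z^+|\le C(\|Z\|_{1,k_j}+|z|)$, which yields both bounds.

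(iii) Since $\|Y\|_{2,0}\le2$, part (ii) gives $M_k\le\|Y\|_{2,k}\le C$ for $k\le k_J$. The vertex removed in step $k_J$ has depth at least $M_{k_{J-1}}\ge2M_0$. By (a), $l_{k_J}\ge2M_0-C\eta$, which is at least $M_0$ for small $\eta$.

For $k\ge k_J$ we thus have $y>0$. Then (7) gives $d\le2M_k$, and so $y^+\le(1+2K)M_k$. The vertices that survive from $S_{k_J}$ contribute at most $C$ to $\|Y\|_{2,k}^2$. As $M_k\ge\theta/2$, we obtain $\|Y\|_{2,k}\le CM_k$.

(iv) For $k<k_J$, use $M_{k+1}\le C$ and $M_k\ge\theta/2$. For $k\ge k_J$, use (7) and $d\le2M_k$. ∎

The next lemma says that the depth satisfies condition (6) up to a factor strictly smaller than $2$. The upper bound on $\beta$ in (2) is used here.

**Lemma 3.7.** *There is a constant $\kappa\in(0,\frac14]$, depending only on $\alpha,\beta,\theta$, such that for small $\eta$ every step $k\ge k_J$ satisfies*

$$(\tau-1)y\le(2-4\kappa)\Big(1+\frac\tau m\Big)d.\tag{9}$$

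*Proof.* We omit the index $k$ and put $D=M-l$. Let $P(r)$ be the number of vertices of depth greater than $r$, and let $B=\int_l^\infty P(r)^2\,dr$. Then

$$\int_l^\infty P\,dr=mD,\qquad A=\int_l^\infty P(m-P)\,dr=m^2D-B.$$

By (7) and (a), $nd\le mD\le nd+\eta mM$. Combining this with (8), which includes $M\le2d/a$, we get

$$aM\le d-\frac B{mn}+C\sqrt\eta\,d.$$

Multiply by $\alpha+1$ and substitute $M=y+nd/m$. This gives

$$(\alpha-1)y\le\Big(2+\frac{\alpha-1}m+C\sqrt\eta\Big)d-\frac{(\alpha+1)B}{mn}.\tag{10}$$

*Case 1. Reflection ($\tau=\alpha$).* Put $\Lambda=2\|Y\|_{2,k}^2/D$. We have $0\le y_i-l\le y_i$, and $\min(r,\Lambda)\ge r-r^2/\Lambda$ for $r\ge0$. Hence

$$\int_l^{l+\Lambda}P\,dr=\sum_i\min(y_i-l,\Lambda)\ge\frac{mD}2.$$

The Cauchy–Schwarz inequality gives $B\ge m^2D^2/(4\Lambda)$. Since $D\ge aM/2$, Lemma 3.6(iii) shows that $B\ge cm^2d$. For small $\eta$, inequality (10) therefore gives

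$$(\alpha-1)y\le\Big(2-c+\frac{\alpha-1}m\Big)d.$$

This implies (9) whenever $4\kappa\le\min(c,1)$.

*Case 2. Expansion ($\tau=\alpha\beta$).* Put $\Lambda=(1+\alpha)d+2\eta M$. By (a) and (b), $P$ vanishes beyond $l+\Lambda$. Thus $B\ge(mD)^2/\Lambda\ge n^2d^2/\Lambda$, and the last fraction in (10) is at least $(n/m-C\eta)d$. Consequently

$$(\alpha-1)y\le\Big(1+\frac\alpha m+C\sqrt\eta\Big)d.$$

By (2), $(\alpha\beta-1)/(\alpha-1)<2$. Multiplying by this ratio gives (9) for small $\kappa$ and $\eta$. ∎

### 3.3 Growth in the other directions

**Proposition 3.8.** *For small $\eta$, along any sequence of admissible steps, every vertex $\mathbf v$ of $S_k$ satisfies*

$$\|\mathbf v\|\le C\big(M_k+mM_k^{1-\kappa}\big).\tag{11}$$

*Proof.* Fix a unit vector $\mathbf e$ and let $Z(\mathbf x)=\mathbf e^{\mathrm T}\mathbf x$. It suffices to bound $|Z(\mathbf v)|$ by the right side of (11).

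Since $\|Z\|_{2,0}\le1$, Lemma 3.6(ii) gives $\|Z\|_{2,k}\le C$ for $k\le k_J$. Thus $|Z|\le Cm$ at every vertex of $S_0,\dots,S_{k_J}$. This settles those vertices, because $M_k\ge\theta/2$.

For later simplices, we first show that $Z$ is close to an affine function of the depth. Put $\omega=1/(2-2\kappa)$ and $b_k=(1-\omega)l_k$. For $k\ge k_J$, define

$$Q_k=\min_{\lambda,\zeta\in\mathbb R}\ \frac1m\sum_{i=0}^n\frac{(z_i-\lambda y_i-\zeta)^2}{y_i-b_k},$$

where the sum runs over the vertices of $S_k$. The function $H=Y-b_k$ is at least $\omega l_k>0$ at each of them. At the removed vertex, (a) gives $h\le\omega y+\eta M_k$. By (8) and (9),

$$(\tau-1)h\le\Big(\frac{1-2\kappa}{1-\kappa}+C\eta\Big)\Big(1+\frac\tau m\Big)d.$$

Hence (6) holds for small $\eta$.

Apply Lemma 3.3 to $H$ and the minimizing function $Z-\lambda Y-\zeta$. Multiples of $H$ are affine functions of $Y$. It follows that the minimum for $S_{k+1}$, computed with the old shift $b_k$, is at most $Q_k$. Changing the shift to $b_{k+1}$ multiplies each weight by

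$$1+\frac{b_{k+1}-b_k}{y_i-b_{k+1}}\le1+(1-2\kappa)\frac{l_{k+1}-l_k}{l_{k+1}}\le\Big(\frac{l_{k+1}}{l_k}\Big)^{1-2\kappa}.$$

Here we used $(1-\omega)/\omega=1-2\kappa$ and $1-1/r\le\log r$. These factors telescope. Since $Q_{k_J}\le C$ and $M_0\le l_{k_J}\le l_k\le M_k$, we obtain

$$Q_k\le CM_k^{1-2\kappa}.\tag{12}$$

Next we bound the coefficients of the fit. Write $T_j=M_{k_j}$. For $j\ge J$ all depths are positive, so $T_j=\|Y\|_{1,k_j}$, and Lemma 3.6 gives $qT_j\le T_{j+1}\le CT_j$.

For $j>J$, let $E_j=Z-\lambda_jY-\zeta_j$ attain the minimum $Q_{k_j}$. By the Cauchy–Schwarz inequality, $\|E_j\|_{1,k_j}^2\le Q_{k_j}T_j$. For $j=J$, put $\lambda_J=\zeta_J=0$ and $E_J=Z$, so that $\|E_J\|_{1,k_J}\le C$. By (12) and Lemma 3.6(ii),

$$\|E_j\|_{1,k}\le CT_j^{1-\kappa}\qquad(j\ge J,\ k_j\le k\le k_{j+1}).\tag{13}$$

Therefore the function

$$G=E_j-E_{j+1}=(\lambda_{j+1}-\lambda_j)Y+\zeta_{j+1}-\zeta_j$$

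satisfies $\|G\|_{1,k_{j+1}}\le CT_{j+1}^{1-\kappa}$. Summing the absolute differences of $G$ over all pairs of vertices of $S_{k_{j+1}}$ gives

$$|\lambda_{j+1}-\lambda_j|\,A_{k_{j+1}}\le nm\,\|G\|_{1,k_{j+1}}.$$

By (8), $|\lambda_{j+1}-\lambda_j|\le CT_{j+1}^{-\kappa}$. Taking the mean of $G$ over the same vertices then gives $|\zeta_{j+1}-\zeta_j|\le CT_{j+1}^{1-\kappa}$. Because the $T_j$ grow geometrically, summation yields

$$|\lambda_j|\le C,\qquad|\zeta_j|\le CT_j^{1-\kappa}.\tag{14}$$

Finally, let $k_j\le k\le k_{j+1}$ with $j\ge J$, and let $\mathbf v$ be a vertex of $S_k$ created in step $k_J$ or later. Then $0<Y(\mathbf v)\le CM_k$ by Lemma 3.6(iii), and

$$|Z(\mathbf v)|\le|\lambda_j|Y(\mathbf v)+|\zeta_j|+m\|E_j\|_{1,k}.$$

Now (13) and (14) give (11). ∎

### 3.4 Proof of Theorem 3.2

Fix $\eta$ so that the preceding results hold. After our rescaling, (3) reads $m^p\le t\le\|\mathbf g\|/L$. We shall choose a small constant $c_1\le1$ and then a large $p\ge3$.

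We claim that iteration $k$ of the Nelder–Mead method is an admissible step as long as $M_k\le c_1t$. Suppose that all earlier iterations were admissible and that $M_k\le c_1t$. By (11) and $\|\mathbf x_0\|\le\sqrt m$, the vertices of $S_k$ and the point $\mathbf v_{\rm r}$ lie within a distance $R=C(M_k+mM_k^{1-\kappa})$ of $\mathbf x_0$. For small $c_1$ and large $p$,

$$\frac{R^2}{M_k}\le C\big(M_k+m^2M_k^{1-2\kappa}\big)\le C\big(c_1+m^{2-2\kappa p}\big)\,t\le\eta t.$$

At all these points, therefore,

$$\big|f(\mathbf v)-f(\mathbf x_0)+\|\mathbf g\|\big(Y(\mathbf v)-Y(\mathbf x_0)\big)\big|\le\frac L2R^2\le\frac\eta2M_k\|\mathbf g\|.\tag{15}$$

For any two of them it follows that

$$f(\mathbf v)\le f(\mathbf w)\quad\Longrightarrow\quad Y(\mathbf v)\ge Y(\mathbf w)-\eta M_k.\tag{16}$$

Taking $\mathbf w=\mathbf v_n$ in (16) shows that the worst vertex satisfies (a). Reflecting it is thus admissible, and (8) gives $d\ge aM_k/2>\eta M_k$. Some retained vertex has depth at most $\bar y$, and $\bar y<Y(\mathbf v_{\rm r})-\eta M_k$. By (16), that vertex has a larger value of $f$ than $\mathbf v_{\rm r}$.

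Hence $f(\mathbf v_{\rm r})<f(\mathbf v_{n-1})$, and the iteration is a reflection or an expansion. If it is an expansion, then $\mathbf v_{\rm r}$ is better than every vertex, and (16) gives (b). This proves the claim.

For large $p$ we have $M_0\le c_1t$. Let $k+1$ be the first index with $M_{k+1}>c_1t$. By (8), this index exists and $k\le Cm\log t$. By Lemma 3.6(iv), $M_k\ge ct$. Increasing $p$ once more ensures that $Y(\mathbf x_0)\le\sqrt m+1\le M_k/4$.

Some vertex $\mathbf v$ of $S_k$ has depth at least $M_k$. For this vertex, (15) gives

$$f(\mathbf v)\le f(\mathbf x_0)-\tfrac12M_k\|\mathbf g\|.$$

This is (4), and at most $m+2k$ evaluations have been used. ∎

### 3.5 Convergence and complexity with restarts

Let $W=[\mathbf 0,\mathbf w_1,\dots,\mathbf w_n]$ be a regular simplex of size $1$. Two orientations of $W$ suffice to supply the spread required in Theorem 3.2. This is a form of Kashin's theorem [7], and we derive it from the following result of Szarek [16]; see Theorem 4.2 of ref. [1].

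*If a symmetric convex body $\Omega\subset\mathbb R^n$ contains the Euclidean unit ball and has $R^n$ times its volume, then there is an orthogonal matrix $U$ such that $\Omega\cap U\Omega$ lies in the ball of radius $8R^2$ about the origin.*

**Lemma 3.9.** *For each $n$ there is an orthogonal matrix $U$ such that, for every $\mathbf g\ne\mathbf 0$, at least one of $W$ and $UW$ is $\frac1{500}$-spread along $\mathbf g$. For fixed $\mathbf g$ and a uniformly random orthogonal $U$, the simplex $UW$ is $\frac12$-spread along $\mathbf g$ with probability at least $\frac12$.*

*Proof.* Let $\mathbf w_0=\mathbf 0$, let $\hat{\mathbf w}$ be the mean of the vertices, and put $\phi(\mathbf u)=\frac1m\sum|\mathbf u^{\mathrm T}(\mathbf w_i-\hat{\mathbf w})|$. Then $\phi(\mathbf u)\le\|\mathbf u\|$, so $\Omega=\{\phi\le1\}$ contains the unit ball.

Since $W$ is regular, the map $\mathbf u\mapsto m^{-1/2}\big(\mathbf u^{\mathrm T}(\mathbf w_i-\hat{\mathbf w})\big)_i$ is an isometry onto the hyperplane of vectors in $\mathbb R^m$ with zero sum. It takes $\Omega$ to $\sqrt m\,\Gamma$, where $\Gamma$ is the section of the unit $\ell_1$ ball by this hyperplane.

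The $\ell_1$ ball has volume $2^m/m!$ and contains the double cone over $\Gamma$ with apexes $\pm(1,\dots,1)/m$. Hence $\operatorname{vol}\Gamma\le m^{3/2}2^n/m!$. The Euclidean unit ball has volume at least $(2/\sqrt n)^n$. By Stirling's inequality,

$$R^n\le m^{n+3/2}/m!\le e^m\le e^{2n}.$$

Since $8e^4<500$, the first statement follows from Szarek's result.

For a uniformly random unit vector $\mathbf u$, the equality $\|\mathbf w_i-\hat{\mathbf w}\|=\sqrt n$ gives $\mathbb E\,\phi(\mathbf u)=\sqrt n\,\mathbb E|u_1|\ge\sqrt{2/\pi}>\frac34$. As $\phi(\mathbf u)\le1$, the second statement follows. ∎

Fix $U$ as in the first statement. The restarted method uses a prescribed sequence of sizes $s_j$ and budgets $N_j$.

**Cycle $j=0,1,2,\dots$ of the restarted method**

1. Run the Nelder–Mead method from $\mathbf x_j+s_jW$ and from $\mathbf x_j+s_jUW$, each for $N_j$ evaluations.
2. Let $\mathbf x_{j+1}$ be the best among $\mathbf x_j$ and the points evaluated.

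Take $c_0\le\frac12$, $C_0$ and $p$ from Theorem 3.2 with $\theta=1/500$, and put $N=\lceil C_0p\,n\log m\rceil$.

**Theorem 3.10.** *Assume (2), let $\nabla f$ be $L$-Lipschitz, and let $f^*=\inf f>-\infty$. Let $F>0$ be an upper bound for $f(\mathbf x_0)-f^*$. The following hold, with implied constants depending only on $\alpha$ and $\beta$.*

(i) *If $s_j=\varepsilon/(Lm^p)$ and $N_j=N$, then an iterate with $\|\nabla f(\mathbf x_j)\|\le\varepsilon$ is reached within $O(n\log m\cdot LF\varepsilon^{-2})$ evaluations.*

(ii) *Suppose that $\|\nabla f\|^2\ge2\mu(f-f^*)$ for some $0<\mu\le L$, as holds when $f$ is $\mu$-strongly convex. Put $F_j=(1-c_0\mu/L)^jF$. If $s_j=\sqrt{\mu F_j}/(Lm^p)$ and $N_j=N$, then $f(\mathbf x_j)-f^*\le F_j$. Accuracy $\varepsilon\le F/2$ thus costs $O\big(n\log m\cdot(L/\mu)\log(F/\varepsilon)\big)$ evaluations.*

(iii) *If $s_j=\exp(-\log^2(m+j))$ and $N_j=\lceil m\log^3(m+j)\rceil$, a schedule that uses no information about $f$, then $\nabla f(\mathbf x_j)\to\mathbf 0$. For $\varepsilon\le L$, an iterate with $\|\nabla f(\mathbf x_j)\|\le\varepsilon$ is reached within $O(nT\log^3(m+T))$ evaluations, where $T=L/\varepsilon+LF\varepsilon^{-2}$.*

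*Proof.* Write $\mathbf g_j=\nabla f(\mathbf x_j)$. The values $f(\mathbf x_j)$ are nonincreasing. By Lemma 3.9, one of the two runs in each cycle with $\mathbf g_j\neq\mathbf 0$ meets the spread hypothesis of Theorem 3.2.

(i) If $\|\mathbf g_j\|>\varepsilon$, apply Theorem 3.2 with $t=\varepsilon/L$. The cycle reduces $f$ by at least $c_0\varepsilon^2/L$. There are at most $LF/(c_0\varepsilon^2)$ such cycles.

(ii) Suppose that $f(\mathbf x_j)-f^*\le F_j$. If $f(\mathbf x_j)-f^*\le F_j/2$, then the bound for $j+1$ follows from $F_j/2\le F_{j+1}$. Otherwise $\|\mathbf g_j\|\ge\sqrt{\mu F_j}$. Theorem 3.2 with $t=\sqrt{\mu F_j}/L$ then gives a decrease of at least $c_0\mu F_j/L=F_j-F_{j+1}$.

(iii) Choose an integer $j_0$ with $\log j_0\ge\max(p+1,C_0)$. Let $t=\varepsilon/L\le1$ and $j\ge\max(j_0,L/\varepsilon)$. Then

$$m^ps_j\le\frac1{m+j}\le t,\qquad C_0\,n\log\frac t{s_j}\le C_0\,n\log^2(m+j)\le N_j.$$

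As in (i), at most $LF/(c_0\varepsilon^2)$ of these indices have $\|\mathbf g_j\|>\varepsilon$. Both assertions follow. ∎

The matrix $U$ need not be known. By the second part of Lemma 3.9, one run per cycle with a fresh random orientation gives the bound in (i) in expectation.

For the function $\mathbf x^{\mathrm T}\mathbf x$ of ref. [5] we have $\mu=L$. The bound in (ii) then decreases by a fixed factor every $O(n\log m)$ evaluations, from any starting point.

### 3.6 When $\alpha\le1$

Theorem 3.2 holds for $\alpha$ arbitrarily close to $1$, with constants depending on the parameters. It fails for $\alpha\le1$. By (5), only expansions can then increase the variance of the depths, and we show that they are rare even on a linear function. Gao and Han [3] observed numerically that reflections dominate in high dimensions.

**Theorem 3.11.** *Fix $0<\alpha\le1$ and $\beta>1$. There are $c>0$ and $n_0$, depending only on $\alpha$ and $\beta$, with the following property. Let $n\ge n_0$, let $f(\mathbf x)=\mathbf g^{\mathrm T}\mathbf x$ with $\mathbf g\ne\mathbf 0$, and let $\mathbf x_0$ be a vertex of any simplex $S_0$. If $t\ge n^2s(S_0)$, then the Nelder–Mead method needs at least*

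$$c\,n^2\log(t/s(S_0))$$

*iterations to produce a vertex with $f(\mathbf v)\le f(\mathbf x_0)-t\|\mathbf g\|$.*

*Proof.* We use the depth $Y(\mathbf x)=-\mathbf g^{\mathrm T}\mathbf x/\|\mathbf g\|$ and the notation of (7), writing $d_k$ for $d$. Every iteration reflects or expands a vertex of least depth, and $d_k=\frac mn(M_k-l_k)>0$. Since $l_k$ is nondecreasing, (7) gives

$$M_{k+1}-M_k\le Kd_k/n,\qquad d_{k+1}\le(1+K/n)d_k.$$

Put $\nu=\frac14\min(\alpha,\alpha\beta-\alpha)$ and $w=\lfloor nK^{-1}\log(1+\nu)\rfloor$. Take $n$ so large that $w\ge1$ and $1/m\le\nu$. For $k<k'\le k+w$, the preceding inequalities give

$$d_{k'}\le(1+\nu)d_k,\qquad M_{k'}\le M_k+\nu d_k.\tag{17}$$

The vertex created in step $k$ has depth at least $M_k+\tau d_k$. By (17), this exceeds $M_{k'}$ by at least $(\alpha-\nu)d_k\ge\alpha d_{k'}/2$. The vertex is therefore not removed during these steps. This has two consequences.

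First, let $V_k=\sum(y_i-M_k)^2$. For $k\ge w$, the $w$ most recently created vertices all belong to $S_k$, and so

$$V_k\ge w\alpha^2d_k^2/4.\tag{18}$$

Second, an expansion in step $k$ rules out expansions in the next $w$ steps. Indeed, the reflection point in step $k'$ has depth

$$M_{k'}+(\alpha+1/m)d_{k'}\le M_k+(\alpha+4\nu)d_k\le M_k+\alpha\beta d_k,$$

so it is no better than the vertex created in step $k$.

By (5), reflections do not increase $V_k$. There is at most one expansion before step $w$, and it multiplies $V_k$ by at most $K^2$. By (5) and (18), each later expansion multiplies $V_k$ by at most $1+C/n$. Since $V_0\le m\,s(S_0)^2$, we conclude that

$$V_k\le Cm\,s(S_0)^2e^{Ck/n^2}.$$

Finally, $d_k\le\sqrt{2V_k}$, and every vertex of $S_k$ has depth within $\sqrt{V_k}$ of $M_k$. Summing the increments of $M_k$, we find that every vertex $\mathbf v$ of $S_k$ satisfies

$$Y(\mathbf v)-Y(\mathbf x_0)\le C\Big(1+\frac kn\Big)\sqrt n\,s(S_0)\,e^{Ck/n^2}\le Cn^{3/2}s(S_0)\,e^{(C+1)k/n^2}.$$

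If the left side is at least $t\ge n^2s(S_0)$, then $Ce^{(C+1)k/n^2}\ge(t/s(S_0))^{1/4}$. For large $n$ this proves the theorem. ∎

The same bound holds for the adaptive parameters $\alpha=1$, $\beta=1+2/n$ of ref. [3]. Inequality (18) follows as above with $\nu=\frac14$ and $K=4$. By (5), each of the first $w$ steps multiplies $V_k$ by at most $1+C/n$, and each later step by at most $1+C/n^2$.

## 4. Final remarks

At $\alpha=1$, all roots of the reflection polynomial in refs. [5,6] lie on the unit circle, and reflections cannot change the scale of the simplex. Theorems 3.2 and 3.11 show that this costs a factor of $n$ when a small simplex has to grow on a slope. Under condition (2), every reflection enlarges the simplex, and it lengthens in a useful direction. Scheduled restarts then give a convergent method with nearly linear dependence on the dimension, of the kind sought in ref. [5].

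The results have several limits. We do not prove convergence without restarts. Theorem 3.11 concerns a single run on a linear function, and it does not exclude other restart strategies for the standard parameters. The analysis assumes exact arithmetic, and the exponent $p$ produced by the proof may be large, so the schedules of Theorem 3.10 are not tuned recommendations.

Two questions remain. Condition (2) excludes the customary value $\beta=2$, and we do not know whether Theorem 3.2 holds there for every $\alpha>1$. We also do not know whether some choice of parameters with $\alpha>1$ makes the method converge on all strictly convex quadratics without restarts.
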